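# Strong laws and fluctuations for the boundary of clumps in a multitype Boolean model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Polzehl defined the dimension $D$ of a planar multitype Boolean model through the area $A(\varepsilon)$ of a tube about the grains visible at resolution $\varepsilon$. They proved a strong law for $A(\varepsilon)/EA(\varepsilon)$ for regularly varying intensities with $1<D<2$. We remove regular variation and extend the law to $\mathbb R^d$, to rough and unbounded shapes satisfying moment conditions, and to scale-invariant models below an explicit intensity. For bounded convex shapes, a regular window and any intensity that does not cover space, we identify the next term: almost surely, it is $\varepsilon$ times a renormalized surface area. This gives a necessary and sufficient condition for the strong law for such shapes. If also $d=2$ and $1<D<2$, the remainder is asymptotically mixed normal. Under a further power-law condition we obtain an estimator of $D$ with error of order $\varepsilon^{D/2}$, an order that cannot be improved uniformly.

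*Key words and phrases.* Fractal dimension, martingale, Poisson process, stable convergence, vacancy.

## 1. Introduction

When a pattern contains particles of arbitrarily small size, the amount of boundary seen depends on the resolution. Hermann and Ohser (1993) exploited this in a study of rust, and Hall and Polzehl (1996) turned it into a definition of dimension. One discards the grains of scale less than a multiple of $\varepsilon$ and measures the area $A(\varepsilon)$ of a tube of width $\varepsilon$ about the remaining clumps.

Hall and Polzehl treated bounded planar shapes whose tubes have area $O(\varepsilon)$. If grains of scale at least $s$ have intensity $s^{-D+o(1)}$, with $1<D<2$, their Theorem 2.1 gives $\log A(\varepsilon)/\log\varepsilon\to2-D$ almost surely when the window is not covered. If the intensity has a regularly varying density, their Theorem 2.2 gives
$$A(\varepsilon)/EA(\varepsilon)\to W\quad\text{almost surely},\tag{1.1}$$
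where $W$ is the vacant area divided by its mean.

Two questions arise: when does (1.1) hold, and what is the error? We first prove (1.1) under the logarithmic condition alone, for a much larger class of shapes. For bounded convex shapes and regular windows we then obtain
$$A(\varepsilon)=W\,EA(\varepsilon)+\varepsilon B+o(\varepsilon)\quad\text{almost surely},$$
assuming of the intensity only that space is not covered. Here $B$ is what remains of the exposed surface area after a possibly divergent multiple of the vacancy has been subtracted. It follows that, for these shapes, (1.1) holds exactly when the grains have infinite mean surface area per unit volume. In the plane, with $1<D<2$, the third term is mixed normal and of size $\varepsilon^{2-D/2+o(1)}$.

Section 2 states the results and applies them to estimation. Section 3 evaluates the constants for discs, and Section 4 contains the proofs.

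The vacancy martingale used below belongs to the theory of Kahane (1987). Dimensions of Poisson cutout sets are studied by Zähle (1984) and Shmerkin and Suomala (2018). First-order limits for geometric functionals of recursive random fractals are given by Gatzouras (2000) and Klatt and Winter (2020). Hug, Last and Schulte (2016) prove covariance formulae and central limit theorems for Boolean models of finite intensity in expanding windows. A renormalized second term has a precedent in Le Gall's (1988) work on the planar Wiener sausage, and mixed normal fluctuations about a martingale limit appear in Heyde (1970). We know of no earlier second-order limit theorem for $A(\varepsilon)$.

## 2. Multitype Boolean models and their tubes

### 2.1. *The discrete disc model*

In the model of Hermann and Ohser, discs of radius $C_2\alpha^i$ are centered at independent planar Poisson processes of intensities $C_1\beta^i$, $i\ge1$. Here $\alpha<1<\beta$ and $\alpha^2\beta<1$, and $D=-\log\beta/\log\alpha$. The intensity is not regularly varying, so Hall and Polzehl's ratio theorem does not apply. Theorem 2.2 below shows that, in a regular window, (1.1) holds if and only if $\alpha\beta\ge1$. This includes the endpoint $D=1$. Theorem 2.3 gives the fluctuations whenever $\alpha\beta>1$.

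### 2.2. *General models*

Let $d\ge2$. Write $|K|$ for volume and $K^u$ for the set of points within distance $u$ of $K$. Let $S$ be a random nonempty compact subset of $\mathbb R^d$. Let $\nu$ be a nonzero measure on $(0,\infty)$ whose *cumulative intensity* $\lambda(s)=\nu[s,\infty)$ is finite for $s>0$. The grains are the sets $G=x+rS$, where $(x,r,S)$ runs through a Poisson process $\eta$ with intensity $\Lambda=dx\,\nu(dr)\,P(dS)$.

Fix $b>0$ and a bounded Borel window $\mathcal R$, with the unit of length chosen so that $|\mathcal R|=1$. Let $\mathcal U(s)$ be the union of the grains with $r\ge s$, and put
$$V(s,t)=|\mathcal R\setminus\mathcal U(s)^t|,\qquad A(s,t)=V(s,0)-V(s,t),\qquad A(\varepsilon)=A(b\varepsilon,\varepsilon).$$
This is Hall and Polzehl's $A(\varepsilon)$. Define also
$$p(s,t)=EV(s,t)=\exp\Big\{-\int_{r\ge s}E|(rS)^t|\,\nu(dr)\Big\},\qquad W(s,t)=\frac{V(s,t)}{p(s,t)},$$
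$$h(s,t)=\int_{r\ge s}E|(rS)^t\setminus rS|\,\nu(dr).$$
A second argument equal to zero may be omitted. Thus $EA(s,t)=p(s)\{1-e^{-h(s,t)}\}$.

As $s\downarrow0$, $V(s)$ and $p(s)$ decrease to limits $V$ and $p$, and the nonnegative martingale $W(s)$ converges to a limit $W$. If $p>0$, then $W=V/p$.

For the strong law we assume that, for some $0<D\le d$,
$$\lambda(s)=s^{-D+o(1)}\quad\text{as }s\to0.\tag{2.1}$$
Put $\rho=\max_{y\in S}\|y\|$. We ask that, for some $\delta>0$ and $0\le D_0<D$,
$$E\rho^{d+\delta}<\infty,\qquad E|S^u\setminus S|\le Cu^{d-D_0}\ \ (0<u\le1),\qquad\int_1^\infty r^d\nu(dr)<\infty.\tag{2.2}$$
Finally we require
$$\sup_{s\le1}s^d\lambda(s)<\infty,\qquad\kappa\equiv\limsup_{s\to0}\frac{\log p(s)}{\log s}<d.\tag{2.3}$$
When $D<d$, condition (2.3) is automatic and $\kappa=0$.

**THEOREM 2.1.** *Under (2.1)–(2.3), $EW=1$, $EA(\varepsilon)=p(b\varepsilon)\,\varepsilon^{d-D+o(1)}$, and $A(\varepsilon)/EA(\varepsilon)\to W$ almost surely as $\varepsilon\to0$.*

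The case $d=2$, $D_0=1<D<2$, with bounded $\rho$, gives the ratio limit of Hall and Polzehl's Theorem 2.2 under the hypotheses of their Theorem 2.1. (If $E|S|>0$, the last part of (2.2) is necessary for the window not to be covered.)

The theorem also applies to $\nu(dr)=cr^{-d-1}dr$ on $(0,1]$, provided that $0<\kappa=cE|S|<d$. There $V=0$, yet $\varepsilon^{-\kappa}A(\varepsilon)$ converges almost surely to a positive multiple of $W$.

For finer results we assume:

**(C)** $S$ is almost surely convex, has interior points and lies in the unit ball; $\int r^d\nu(dr)<\infty$; and $|\mathcal R\,\triangle\,(\mathcal R+z)|\le C\|z\|$ for all $z$.

Any uniform bound on the diameter of $S$ will do, after translating $S$ and rescaling $r$ and $b$. The integral condition says just that $p>0$. Windows satisfying the last condition are called *regular*; they include convex windows and Lipschitz domains.

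Write $|\partial S|$ for the surface area of $S$, and put
$$m(s)=E|\partial S|\int_{r\ge s}r^{d-1}\nu(dr).$$
Let $\Sigma(s)$ be the exposed surface area at level $s$. That is, $\Sigma(s)$ is the total area within $\mathcal R$ of those parts of the boundaries of grains with $r\ge s$ that lie in no other such grain.

**THEOREM 2.2.** *Assume (C). The limit*
$$B=\lim_{s\to0}\{\Sigma(s)-m(s)V(s)\}$$
*exists almost surely and in $L^2$, with $EB=0$ and $0<EB^2<\infty$. Almost surely,*
$$A(\varepsilon)=W\,EA(\varepsilon)+\varepsilon B+o(\varepsilon).\tag{2.4}$$
*Consequently (1.1) holds if and only if $\int_0^1r^{d-1}\nu(dr)=\infty$. Otherwise it fails even in probability.*

No rate of growth or regularity of $\lambda$ is assumed here. For the next term, take $d=2$ and put
$$\tau(\varepsilon)^2=\pi^2\varepsilon^4\lambda(b\varepsilon)+\varepsilon^2E|\partial S|^2\int_{r<b\varepsilon}r^2\nu(dr).$$
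Let $Z$ be standard normal and independent of $\eta$. We say that $T_\varepsilon\to V^{1/2}Z$ *stably* if $E(Fe^{iyT_\varepsilon})\to E(Fe^{-y^2V/2})$ for all real $y$ and all bounded functions $F$ of $\eta$.

**THEOREM 2.3.** *Let $d=2$, and assume (C) and (2.1) with $1<D<2$. Then $\tau(\varepsilon)=\varepsilon^{2-D/2+o(1)}$, and*
$$\{A(\varepsilon)-W\,EA(\varepsilon)-\varepsilon B\}/\tau(\varepsilon)\to V^{1/2}Z\quad\text{stably}.$$

### 2.3. *Estimation of $D$*

We retain the assumptions of Theorem 2.3.

**2.3.1. *The regression estimator.*** Suppose $\nu$ has density proportional to $r^{-D-1}$ near zero. Then $h(b\varepsilon,\varepsilon)=c_1\varepsilon^{2-D}+c_2\varepsilon+O(\varepsilon^2)$ with $c_1>0$. By (2.4), almost surely on $\{V>0\}$,
$$\log A(\varepsilon)=\log(c_1V)+(2-D)\log\varepsilon+c_1^{-1}\{c_2+B/V+o(1)\}\varepsilon^{D-1}+O(\varepsilon^{2-D}).$$
Hall and Polzehl's estimator, which regresses $\log A(\varepsilon)$ on $\log\varepsilon$, therefore has error $O(\varepsilon^{D-1}+\varepsilon^{2-D})$. This bound is never better than $\varepsilon^{1/2}$.

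The term in $B$ also corrects one of their variance formulae. The proof of (2.4) and Fatou's lemma show that $E\{A(\varepsilon)/EA(\varepsilon)-W(b\varepsilon)\}^2$ is at least of order $\varepsilon^{2D-2}$. This exceeds the order $\varepsilon^2$ stated in their (2.9).

**2.3.2. *A faster estimator.*** A logarithm removes the effect of overlaps, and differencing, as in Aitken's extrapolation, removes $B$. Put
$$H(\varepsilon)=-\frac1\varepsilon\log\Big\{1-\frac{A(\varepsilon)}{V(b\varepsilon)}\Big\},\qquad\check D=1+\log_2\frac{H(\varepsilon)-H(2\varepsilon)}{H(2\varepsilon)-H(4\varepsilon)},$$
with an arbitrary value where this is undefined. Only tube areas and vacant areas at three resolutions are used. Define
$$\phi(x)=(\pi+x|\partial S|)\,1(b\le x<2b)-\pi\,1(x\ge2b),\qquad\psi(x)=\phi(x)-2^D\phi(x/2),$$
and write $\langle f\rangle=\int_0^\infty Ef(x)\,Dx^{-D-1}dx$. In particular,
$$\langle\phi\rangle=b^{-D}(1-2^{1-D})\{\pi+bD\,E|\partial S|/(D-1)\}>0.$$

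**THEOREM 2.4.** *Assume the conditions of Theorem 2.3, and that $\lambda(s)=cs^{-D}+o(s^{-D/2})$ with $c>0$. Conditional on $V>0$,*
$$(cV\varepsilon^{-D})^{1/2}(\check D-D)\to N(0,v^2)\quad\text{in distribution},\qquad v^2=\frac{\langle\psi^2\rangle}{(\langle\phi\rangle\log2)^2}.$$

**2.3.3. *Sharpness of the rate.*** Le Cam's two-point argument shows that the order $\varepsilon^{D/2}$ cannot be improved uniformly. This is so even if one observes all marked points with $r\ge b\varepsilon$ in a bounded neighborhood of $\mathcal R^2$.

Compare the measures $\nu_a(dr)=cD(b\varepsilon)^ar^{-D-a-1}dr$ on $(0,1]$ for $a=0$ and $a=a_0\varepsilon^{D/2}$. They have exponents $D+a$. The squared Hellinger distance between the observed Poisson processes is at most
$$C\int_{b\varepsilon}^1\{(r/b\varepsilon)^{-a/2}-1\}^2r^{-D-1}dr\le Ca^2\varepsilon^{-D}=Ca_0^2.$$
For small $a_0$ the total variation distance is thus below $p/4$, where $p$ refers to $\nu_0$.

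Under either model the observable event $\{V(b\varepsilon)>p/2\}$ has probability at least $p/2+o(1)$. Its intersection with $\{V=0\}$ has probability $o(1)$, because $E\{V(b\varepsilon)-V\}\to0$. An estimator with error $o_p(\varepsilon^{D/2})$ on $\{V>0\}$ under both models would distinguish them on this event. The total variation distance would then be at least $p/2+o(1)$, a contradiction.

## 3. Numerical values

Let $S$ be the unit disc, $b=1$ and $\lambda$ as in Theorem 2.4. With $e_j=\int_1^2(1+2x)^jDx^{-D-1}dx$, direct integration gives
$$\tau(\varepsilon)^2\sim\pi^2c\,\frac{2+3D}{2-D}\,\varepsilon^{4-D},\qquad v^2=\frac{e_0+2e_1+(1+2^D)e_2}{\{(e_1-2^{-D})\log2\}^2}.$$
The table uses the values of $D$ in Hall and Polzehl's simulations.

| $D$ | Exponent $\min(D-1,2-D)$ for regression | Exponent $D/2$ for $\check D$ | $v$ |
|---|---|---|---|
| 1.10 | 0.10 | 0.550 | 5.03 |
| 1.25 | 0.25 | 0.625 | 4.73 |
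| 1.50 | 0.50 | 0.750 | 4.47 |
| 1.75 | 0.25 | 0.875 | 4.38 |

These are asymptotic constants, not simulation results. Since $v$ is not small, $\check D$ need not be the better estimator at coarse resolutions.

## 4. Proofs

Let $\mathcal F_s$ be generated by the points with $r\ge s$, and let $\Lambda_s$ be their intensity. Martingales run in the direction of decreasing $s$. They are right continuous in $1/s$, so Doob's inequality applies. We use Mecke's formula,
$$E\sum_{G\in\eta}F(G,\eta-\delta_G)=\int EF(G,\eta)\,\Lambda(dG)\qquad(F\ge0),$$
and its analogue for pairs of distinct points [Last and Penrose (2017), Chapter 4].

Suppose each grain $G$ determines two sets $G_1$ and $G_2$. Let $w_i(x)$ be the indicator that $x$ lies in no $G_i$ with $r\ge s$, divided by its mean. Then $w_i(x)$ is a martingale in $s$, and the Poisson void probabilities give
$$Ew_1(x)w_2(y)=\exp\Lambda_s(x\in G_1,\ y\in G_2).\tag{4.1}$$
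Put $\gamma(z)=|\mathcal R\cap(\mathcal R-z)|$. Under (2.1), summation over dyadic intervals gives
$$\int_{r\ge s}r^a\nu(dr)\le s^{a-D+o(1)}\ \ (0\le a<D),\qquad\int_{r<s}r^a\nu(dr)\le s^{a-D+o(1)}\ \ (a>D).\tag{4.2}$$

**PROOF OF THEOREM 2.1.** Splitting the grains at a power of the resolution, and interpolating from a subsequence, are ideas of Hall and Polzehl. Here the inequalities of Doob and Kneser take the place of regular variation. Since $\kappa<D$, we may choose $\kappa'\in(\kappa,D)$ and $\xi\in(0,1)$ with $\xi(d-\kappa')>d-D$.

*Step 1: preliminary bounds.* For $0<\|z\|\le1$, conditions (2.2) and (2.3) give
$$k(z)\equiv\Lambda(0\in G,\ z\in G)\le\int r^dE\{|S|\,1(2r\rho\ge\|z\|)\}\,\nu(dr)$$
$$\le-\log p(\|z\|)+C\|z\|^{-\delta}\int_{r<\|z\|}r^{d+\delta}\nu(dr)\le-\kappa'\log\|z\|+C.\tag{4.3}$$
Also $k$ is bounded for $\|z\|>1$. By (4.1), $EW(s)^2\le\int\gamma e^k<\infty$, so $EW=1$.

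Let $t\to0$, $s_0=bt/2$ and $s\in[s_0,4s_0]$. For any nonempty compact $K$, the set $K^t\setminus K$ contains an open half-ball of radius $t$. Hence
$$C^{-1}t^d\lambda(4s_0)\le h(s,t)\le Ct^{d-D_0}\int_{r\ge s_0}r^{D_0}\nu(dr).$$
Thus $h(s,t)$ is bounded, by (2.3), and uniformly in $s$,
$$h(s,t)=t^{d-D+o(1)},\qquad EA(s,t)=p(s)\,t^{d-D+o(1)}.\tag{4.4}$$

*Step 2: large grains.* Call a grain large if $r\rho>t^\xi$, and small otherwise. Write $h=h'+h''$ for the contributions of small and large grains.

For $u\le2/b$ and $x>0$, (2.2) bounds $E\{|S^u\setminus S|\,1(\rho>x)\}$ both by $Cu^{d-D_0}$ and by $Cx^{-\delta}$. A weighted geometric mean bounds it by $Cu^{d-D_1}x^{-\delta_1}$, where $\delta_1>0$ and $D_1+\delta_1<D$. Therefore
$$h''(s_0,t)\le Ct^{d-D_1-\xi\delta_1}\int_{r\ge s_0}r^{D_1+\delta_1}\nu(dr)\le t^{d-D+(1-\xi)\delta_1+o(1)}.\tag{4.5}$$
For each large grain $G$ with $r\ge s_0$, take the volume of the part of $\mathcal R\cap(G^t\setminus G)$ lying in no other grain of scale at least $4s_0$. Let $A''$ be the sum of these volumes. By Mecke's formula and (2.3),
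$$EA''=p(4s_0)\,h''(s_0,t)\le Cp(s_0)\,h''(s_0,t).\tag{4.6}$$

*Step 3: small grains.* Let $W'(s)$ be the normalized vacancy at level $s$ when only small grains are dilated by $t$. Then $\Delta(s)=W(s)-W'(s)$ is a martingale. This dilation removes vacant volume $p(s)\{(1-e^{-h'})W(s)+e^{-h'}\Delta(s)\}$. Dilating the large grains removes at most $A''$ more. So
$$|A(s,t)-W(s)EA(s,t)|\le A''+p(s)\{h''(s_0,t)W(s)+|\Delta(s)|\}.\tag{4.7}$$

Expand $E\Delta(s_0)^2$ using (4.1), with $z=y-x$. Each of the four exponents exceeds $\Lambda_{s_0}(0\in G,z\in G)$ by at most $2h(s_0,t)$. They coincide when $\|z\|>4t^\xi$. By Doob's inequality and (4.3),
$$E\sup_{s\ge s_0}\Delta(s)^2\le Ch(s_0,t)\int_{\|z\|\le4t^\xi}\|z\|^{-\kappa'}dz\le t^{d-D+\xi(d-\kappa')+o(1)}.\tag{4.8}$$
The exponent exceeds $2(d-D)$.

Fix $q\in(1,2]$. By (4.4)–(4.8), Markov's inequality and the Borel–Cantelli lemma, almost surely along $t=t_n=q^{-n}$,
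$$\sup_{s_0\le s\le4s_0}|A(s,t)/EA(s,t)-W(s)|\to0.$$

*Step 4: interpolation.* Kneser's (1951) inequality states that $|K^{qt}|-|K^{qu}|\le q^d(|K^t|-|K^u|)$ for compact $K$, $q\ge1$ and $0<u\le t$. Letting $u\to0$ gives $h(s,qt)\le q^dh(s,t)$. By concavity of $1-e^{-x}$, we get $EA(s,qt)\le q^dEA(s,t)$.

For $t_{n+1}\le\varepsilon\le t_n$ we have $A(b\varepsilon,t_{n+1})\le A(\varepsilon)\le A(b\varepsilon,t_n)$. All limit points of $A(\varepsilon)/EA(\varepsilon)$ therefore lie in $[q^{-d}W,q^dW]$. Let $q\downarrow1$ along a sequence. ∎

**A martingale for surface area.** Assume (C) from now on, and write $K=rS$. Let $\sigma_K^u$ be surface measure on $\partial K^u$, and put
$$\Sigma(s,u)=\sum_{G:\,r\ge s}\sigma_G^u\Big(\mathcal R\setminus\bigcup_{G'\ne G,\ r'\ge s}G'^u\Big),\qquad m(s,u)=\int_{r\ge s}E\sigma_K^u(\mathbb R^d)\,\nu(dr),$$
$$L(s,u)=\{\Sigma(s,u)-m(s,u)V(s,u)\}/p(s,u).$$
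By Mecke's formula $EL(s,u)=0$, and for $s'<s$,
$$E\{\Sigma(s',u)\mid\mathcal F_s\}=\frac{p(s',u)}{p(s,u)}\big[\Sigma(s,u)+\{m(s',u)-m(s,u)\}V(s,u)\big].$$
Hence $L(\cdot,u)$ is a martingale.

The positive distances from a fixed point to the grains form a Poisson process with atomless intensity. By Fubini's theorem, almost surely almost every point outside $\mathcal U(s)$ has a unique nearest grain. Apply the coarea formula to the distance from each grain. This gives $A(s,t)=\int_0^t\Sigma(s,u)\,du$ for all $s$ and $t$. Since $\partial_u\log p(s,u)=-m(s,u)$,
$$W(s)-W(s,t)=\int_0^tL(s,u)\,du.\tag{4.9}$$
Define
$$Q(s)=1+\iint_{r,r'\ge s}(rr')^{d-1}\min(r,r',1)^{d-1}\,\nu(dr)\,\nu(dr').$$

**LEMMA 4.1.** *We have $0<\sup_sEL(s,0)^2<\infty$. If $0\le u\le t\le\min(1,2s/b)$, then*
$$E\{L(s,u)-L(s,0)\}^2\le CtQ(s)+Ct\int_{r\ge s}r^{d-2}\min(r,1)^{d-1}\nu(dr),$$
*with $C$ independent of $s,t,u$. When $d=2$, the last term may be replaced by $(2\pi u)^2\lambda(s)/p$.*

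**PROOF.** *Step 1: the covariance.* For $0\le u,v\le t$ put
$$k_{uv}(z)=\int_{r\ge s}E|K^u\cap(K^v-z)|\,\nu(dr),\qquad j_{uv}(z)=\int_{r\ge s}E\sigma_K^u(K^v-z)\,\nu(dr),$$
and $f_{uv}=\gamma e^{k_{uv}}$. We claim that
$$EL(s,u)L(s,v)=I_{uv}+J_{uv},\tag{4.10}$$
$$I_{uv}=\int_{r\ge s}E\iint f_{uv}(y-x)\,\sigma_K^u(dx)\,\sigma_K^v(dy)\,\nu(dr),\qquad J_{uv}=\int f_{uv}(z)\,j_{uv}(z)\,j_{vu}(-z)\,dz.$$
This is an instance of the isometry for Poisson Skorohod integrals [see Last, Peccati and Schulte (2016)], and it can be checked directly. Write $m(s,u)V(s,u)=\int\sigma_G^u(\mathcal R\setminus\mathcal U(s)^u)\,\Lambda_s(dG)$, expand the product, and use Mecke's formula and (4.1).

Pairs of identical grains give $I_{uv}$. The other four terms integrate $e^{k_{uv}(y-x)}$ over $x,y\in\mathcal R$ against $\sigma_G^u(dx)\sigma_{G'}^v(dy)\Lambda_s(dG)\Lambda_s(dG')$. With $\chi=1(x\in G'^u)$ and $\chi'=1(y\in G^v)$, their total weight is
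$$(1-\chi)(1-\chi')-(1-\chi)-(1-\chi')+1=\chi\chi'.$$
Integrating out the positions of $G$ and $G'$ gives $J_{uv}$.

*Step 2: convex geometry.* For $r\ge s$, so that $t\le Cr$, we have three facts.

(a) A ball of radius $a$ has $\sigma_K^u$-measure at most $C\min(a,r)^{d-1}$. This follows from monotonicity of surface area among convex sets.

(b) Within such a ball, the points at distance at most $2t$ from $\partial K$ have volume at most $Ct\min(a,r)^{d-1}$. Indeed, inner and outer parallel sets of $K$ are convex, so the argument for (a) and the coarea formula apply.

(c) The nearest-point map $\Pi$ onto $K$ is 1-Lipschitz, and maps $\partial K^u$ onto $\partial K$, moving points by $u$. It therefore carries $\sigma_K^u$ to $\sigma_K^0+\theta_K^u$ with $\theta_K^u\ge0$. By Steiner's formula $\theta_K^u$ has mass at most $Ctr^{d-2}$, and exactly $2\pi u$ if $d=2$.

Let $\ell=\operatorname{diam}\mathcal R+2$ and $N(z)=\int_{r\ge s}r^{d-1}1(\|z\|\le C_0r)\,\nu(dr)$, where $C_0=2+8/b$. Then
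$$f_{uv}\le C,\qquad j_{uv}\le CN,\qquad N(z)\le C/\|z\|.$$
If $\|z-z'\|\le2t$, the volumes $|K^u\cap(K^v-z)|$ and $|K\cap(K-z')|$ differ by at most $Ctr^{d-1}$. Both vanish when $\|z\|>C_0r$. Since $\gamma$ is Lipschitz,
$$|f_{uv}(z)-f_{00}(z')|\le Ct\{1+N(z)\}\,1(\|z\|\le\ell).\tag{4.11}$$

*Step 3: the first assertion.* By (a), $I_{00}\le C\int r^{d-1}\min(r,1)^{d-1}\nu(dr)\le C$. Also
$$J_{00}\le C\int_{\|z\|\le\ell}N^2\le C\iint(rr')^{d-1}\min(r,r',1)^d\,\nu(dr)\,\nu(dr')\le C\Big\{\int r^d\nu(dr)\Big\}^2,\tag{4.12}$$
because $\min(r,r',1)^d\le rr'$. Finally $I_{00}>0$ whenever $\lambda(s)>0$, because $\gamma$ is positive near the origin.

*Step 4: the terms $I_{uv}$.* Replace $f_{uv}(y-x)$ by $f_{00}(\Pi y-\Pi x)$. By (4.11) and (a), the error is at most
$$Ct\int_{r\ge s}r^{d-1}\Big\{\min(r,1)^{d-1}+\int_{r'\ge s}r'^{\,d-1}\min(r,r',1)^{d-1}\nu(dr')\Big\}\nu(dr)\le CtQ(s).$$
By (c), it follows that
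$$I_{uu}-I_{u0}-I_{0u}+I_{00}\le CtQ(s)+\int_{r\ge s}E\iint f_{00}(y-x)\,\theta_K^u(dx)\,\theta_K^u(dy)\,\nu(dr).$$
By (a) and (c), the inner double integral is at most $Ctr^{d-2}\min(r,1)^{d-1}$. When $d=2$ it is at most $(2\pi u)^2/p$, since $f_{00}\le1/p$.

*Step 5: the terms $J_{uv}$.* It remains to show that $|J_{uv}-J_{00}|\le CtQ(s)$. By (4.11), replacing $f_{uv}$ by $f_{00}$ costs at most
$$Ct\int_{\|z\|\le\ell}\|z\|^{-1}N(z)^2dz\le CtQ(s).$$
Replacing $j_{uv}$ by $j_{00}$ costs at most $C\int_{\|z\|\le\ell}N|j_{uv}-j_{00}|$, and likewise for $j_{vu}$. Now
$$\sigma_K^u(K^v-z)-\sigma_K^0(K-z)=\int\{1(x+z\in K^v)-1(\Pi x+z\in K)\}\,\sigma_K^u(dx)+\theta_K^u(K-z).$$
The indicators differ only if $\Pi x+z$ is within $2t$ of $\partial K$. Integrate the absolute value over $\|z\|\le\min(C_0r',\ell)$. By (b) and (c), the result is at most
$$Ctr^{d-1}\min(r,r',1)^{d-1}+Ctr^{d-2}\min(r,r',1)^d\le Ctr^{d-1}\min(r,r',1)^{d-1}.$$
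Multiplying by $r'^{\,d-1}$ and integrating over $r,r'\ge s$ gives $CtQ(s)$. ∎

**PROOF OF THEOREM 2.2.** By Lemma 4.1, $L(s,0)$ converges almost surely and in $L^2$ to a centered, nondegenerate limit $L$. So $B=pL$ exists and has the stated properties.

Put $s=b\varepsilon$, $t=\varepsilon$ and
$$X_\varepsilon=W(s)-W(s,t)-tL=\int_0^t\{L(s,u)-L(s,0)\}\,du+t\{L(s,0)-L\}.\tag{4.13}$$
Since $A(\varepsilon)=p(s)W(s)-p(s,t)W(s,t)$,
$$A(\varepsilon)-W\,EA(\varepsilon)-\varepsilon B=p(s,t)X_\varepsilon+\{W(s)-W\}EA(\varepsilon)+\{p(s,t)-p\}tL.\tag{4.14}$$
We show that each term on the right is $o(\varepsilon)$. For $r\ge bt$ we have $|K^t\setminus K|\le Ctr^{d-1}\le Cr^d$. Hence $h(s,t)\to0$ by dominated convergence, and $p(s,t)\to p$. This deals with the last term.

Let $t_n=2^{-n}$ and $s_n=bt_n/2$. For $t_{n+1}\le\varepsilon\le t_n$, the integral in (4.13) is bounded in absolute value by $2\varepsilon M_n$, where
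$$M_n=t_n^{-1}\int_0^{t_n}\sup_{s\ge s_n}|L(s,u)-L(s,0)|\,du.$$
We have $\sum_nt_n1(s_n\le a)\le C\min(a,1)$. Jensen's and Doob's inequalities, Lemma 4.1 and (4.12) therefore give
$$\sum_nEM_n^2\le C+C\iint(rr')^{d-1}\min(r,r',1)^d\,\nu(dr)\nu(dr')+C\int r^{d-2}\min(r,1)^d\nu(dr)<\infty.$$
Thus $M_n\to0$, and $X_\varepsilon=o(\varepsilon)$ almost surely.

A grain with $r<s$ cannot contain two points more than $2s$ apart. So (4.1) gives
$$E\{W-W(s)\}^2\le Cs^d\int_{r<s}r^d\nu(dr).\tag{4.15}$$
Since $\sum_ns_nm(s_n)\le C\int r^d\nu(dr)$ and $d\ge2$, Doob's inequality yields
$$\sum_nm(s_n)^2\,E\sup_{s\le2s_n}\{W(s)-W\}^2\le C\sum_n\{s_nm(s_n)\}^2<\infty.$$
As $EA(\varepsilon)\le C\varepsilon\,m(b\varepsilon)$, the middle term of (4.14) is also $o(\varepsilon)$ almost surely. This proves (2.4).

By Steiner's formula, $|K^t\setminus K|/t$ decreases to $r^{d-1}|\partial S|$ as $t\downarrow0$. Together with the bound above, this shows that $EA(\varepsilon)/\varepsilon\to p\,m(0+)\in(0,\infty]$. If $m(0+)=\infty$, (2.4) gives (1.1). Otherwise the ratio converges to $W+B/\{p\,m(0+)\}$, which differs from $W$ with positive probability. ∎

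**PROOF OF THEOREM 2.3.** Keep $s=b\varepsilon$ and $t=\varepsilon$, and write $X=X_\varepsilon$ and $\tau=\tau(\varepsilon)$. The order of $\tau$ follows from (2.1) and (4.2). Both $EA(\varepsilon)$ and $|p(s,t)-p|$ are at most $t^{2-D+o(1)}$. By (4.15), and since $D<2$, the last two terms of (4.14) are $o_p(\tau)$. So it suffices to prove that $pX/\tau\to V^{1/2}Z$ stably.

We approximate $X$ by a compensated Poisson integral with kernel
$$g=g_\varepsilon(r,S)=\pi t^2\,1(r\ge s)-tr|\partial S|\,1(r<s).$$
Note that $\int Eg^2\,d\nu=\tau^2$ and $|g|\le Ct^2$.

*Step 1: the variance of $X$.* The two terms on the right of (4.13) are orthogonal, because the first is $\mathcal F_s$-measurable. Since $1<D<2$,
$$Q(s)\le1+C\int_0^1m\{\max(x,s)\}^2dx\le s^{\min(0,\,3-2D)+o(1)}=o\{t\lambda(s)\}.$$
By Lemma 4.1 and Minkowski's inequality, the first term has second moment at most $\{1+o(1)\}\pi^2t^4\lambda(s)/p$.

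The second term has second moment $t^2\{EL^2-EL(s,0)^2\}$. We compute it from (4.10), lowering the cutoff from $s$ to $0$ by monotone convergence. The functions $k_{00}$ and $j_{00}$ change only on $\|z\|\le2s$. There $k_{00}$ increases by at most $s^{2-D+o(1)}$, while $j_{00}(z)\le\|z\|^{1-D+o(1)}$. Hence $J_{00}$ increases by at most $s^{4-2D+o(1)}$.

By (a), the part of $I_{00}$ from $r\ge s$ increases by at most $Cm(s)\,s\cdot s^{2-D+o(1)}\le s^{4-2D+o(1)}$. The new part, from $r<s$, is at most $p^{-1}E|\partial S|^2\int_{r<s}r^2\nu(dr)$. Since $s^{4-2D+o(1)}=o\{t^2\lambda(s)\}$, we conclude that
$$EX^2\le\{1+o(1)\}\,\tau^2/p.\tag{4.16}$$

*Step 2: a linear approximation.* Fix $\zeta>0$, and take $\varepsilon$ so small that $s<\zeta$. Put
$$Y=p(\zeta)^{-1}\int_{r<\zeta}g(r,S)\,1\{x\in\mathcal R\setminus\mathcal U(\zeta)\}\,d(\eta-\Lambda).$$
Given $\mathcal F_\zeta$, this is a compensated Poisson integral with nonrandom integrand. Therefore
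$$EY^2=p(\zeta)^{-1}\int_{r<\zeta}Eg^2\,d\nu\sim\tau^2/p(\zeta).\tag{4.17}$$

Let $0<s'<\zeta$. Adding a grain $G$ with $s'\le r<\zeta$ decreases $W(s',u)$ by an amount whose conditional mean, given $\mathcal F_\zeta$, is $|(\mathcal R\cap G^u)\setminus\mathcal U(\zeta)^u|/p(\zeta,u)$. Mecke's formula and (4.1) give
$$EW(s',u)Y=-\int_{s'\le r<\zeta}E\Big\{g\int_{K^u}f^\zeta_{0u}(z)\,dz\Big\}\nu(dr),$$
where $f^\zeta_{0u}$ is $f_{0u}$ with cutoff $\zeta$. We have $f_{00}^\zeta(0)=1/p(\zeta)$. For small $u$, (4.11) gives $|f^\zeta_{0u}(z)-f^\zeta_{00}(z')|\le C_\zeta(u+\|z-z'\|)$. Since $|K^u\setminus K|=ur|\partial S|+\pi u^2$,
$$E[\{W(s')-W(s',u)\}Y]=\int_{s'\le r<\zeta}E\Big[g\Big\{\frac{ur|\partial S|+\pi u^2}{p(\zeta)}+O\big(u(r+u)^2\big)\Big\}\Big]\nu(dr).\tag{4.18}$$
The implied constant does not depend on $s'$, $u$, $r$, $S$ or $\varepsilon$.

Divide by $u$, let $u\to0$, and then let $s'\to0$. By (4.9) and Lemma 4.1, the factor multiplying $Y$ converges in $L^2$, first to $L(s',0)$ and then to $L$. Thus
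$$ELY=p(\zeta)^{-1}\int_{r<\zeta}E(g\,r|\partial S|)\,\nu(dr)+O\Big(\int r^2E|g|\,\nu(dr)\Big).$$
Subtract $t$ times this from (4.18), taken with $s'=s$ and $u=t$. We obtain
$$EXY=p(\zeta)^{-1}\int_{r<\zeta}Eg^2\,d\nu+O(t^3)\sim\tau^2/p(\zeta),$$
where $t^3=o(\tau^2)$ because $D>1$. With (4.16) and (4.17), this gives
$$\limsup_{\varepsilon\to0}\tau^{-2}E(X-Y)^2\le p^{-1}-p(\zeta)^{-1}.\tag{4.19}$$

*Step 3: the limit.* For real $y$, put $\omega=yg/\{\tau p(\zeta)\}$. Then $\sup|\omega|\le C\lambda(s)^{-1/2}\to0$, and so
$$E(e^{iyY/\tau}\mid\mathcal F_\zeta)=\exp\Big\{V(\zeta)\int_{r<\zeta}E(e^{i\omega}-1-i\omega)\,d\nu\Big\}\to\exp\Big\{-\frac{y^2V(\zeta)}{2p(\zeta)^2}\Big\}.$$
Let $F$ be bounded and $\mathcal F_{\zeta_0}$-measurable, and take $\zeta\le\zeta_0$. Let $\varepsilon\to0$ and then $\zeta\to0$. By (4.19),
$$E(Fe^{iyX/\tau})\to E\big(Fe^{-y^2V/(2p^2)}\big).$$
Such $F$, as $\zeta_0$ varies, are dense in $L^1$. This proves the theorem. ∎

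**PROOF OF THEOREM 2.4.** Now $\tau(\varepsilon)\asymp\varepsilon^{2-D/2}$. The approximation (4.19) is linear in $X$ and $g$. Hence Step 3 above applies to any fixed linear combination $\bar X$ of $X_\varepsilon,X_{2\varepsilon},X_{4\varepsilon}$, with the corresponding combination $\bar g$ of kernels. Provided that $\int E\bar g^2d\nu\asymp\varepsilon^{4-D}$, it gives
$$p\bar X\Big/\Big(\int E\bar g^2\,d\nu\Big)^{1/2}\to V^{1/2}Z\quad\text{stably}.\tag{4.20}$$

Work on $\{V>0\}$. We have $\varepsilon H(\varepsilon)=h(s,t)+\log\{W(s)/W(s,t)\}$. By (4.13), (4.15) and Taylor expansion,
$$H(\varepsilon)=m(b\varepsilon)+\pi\varepsilon\lambda(b\varepsilon)+\frac BV+\frac{pX_\varepsilon}{\varepsilon V}+o_p(\varepsilon^{1-D/2}).$$
The term $B/V$ cancels from $H(\varepsilon)-H(2\varepsilon)$. The deterministic part of that difference is $\varepsilon\int E\phi(r/\varepsilon)\,\nu(dr)$. Integration by parts shows that it equals $c\langle\phi\rangle\varepsilon^{1-D}+o(\varepsilon^{1-D/2})$.

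Put $X'_\varepsilon=X_\varepsilon-X_{2\varepsilon}/2$. Its kernel is $g_\varepsilon-g_{2\varepsilon}/2=\varepsilon^2\phi(r/\varepsilon)$, and
$$H(\varepsilon)-H(2\varepsilon)=c\langle\phi\rangle\varepsilon^{1-D}\Big\{1+\frac{pX'_\varepsilon}{cV\langle\phi\rangle\varepsilon^{2-D}}+o_p(\varepsilon^{D/2})\Big\}.$$
Take logarithms at $\varepsilon$ and at $2\varepsilon$, and subtract:
$$(\check D-D)\log2=\frac{p\bar X}{cV\langle\phi\rangle\varepsilon^{2-D}}+o_p(\varepsilon^{D/2}),\qquad\bar X=X'_\varepsilon-2^{D-2}X'_{2\varepsilon}.$$
Here $\bar g=\varepsilon^2\psi(r/\varepsilon)$, so $\int E\bar g^2d\nu\sim c\langle\psi^2\rangle\varepsilon^{4-D}$, with $\langle\psi^2\rangle>0$. Stable convergence in (4.20) holds jointly with $V$, and the theorem follows. ∎
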